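# Identifying a rough multifractional function driven by finitely many noises

Claude

*Autonomous unpublished manuscript*

## Abstract

The multifractional function $\alpha$ of a multifractional Brownian motion is known to be identifiable when it is Hölder continuous of an order larger than its values. When $\alpha$ is rougher, the local exponent of the path measures the roughness of $\alpha$ and no longer its value. We prove that one path still determines $\alpha$ on the whole of $[0,1]$, provided $\alpha$ is generated smoothly by finitely many rough signals, in the sense of a finite rank condition, and has nonzero volatility on a dense set of times. This covers smooth functions of a multidimensional diffusion with smooth coefficients, or of a fractional Brownian motion of any index, with arbitrary dependence on the noise of the process. Given a bound on the rank and a margin parameter, we build an estimator from discrete observations. It converges almost surely, at a small polynomial rate, at every nondegenerate time where $\alpha$ exceeds its own Hölder index. The exponent in the rank condition is sharp once an additive nuisance term is allowed.

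Key words: multifractional processes, identification, random Hurst function, quadratic covariation.

AMS classification (2020): 60G22, 60G17, 62M09, 62G05.

## 1 Introduction

Multifractional Brownian motion (Peltier and Lévy Véhel (1995), Benassi, Jaffard and Roux (1997)) is the process $X(t)=B(t,\alpha(t))$, where the $B(\cdot,h)$, $0<h<1$, are fractional Brownian motions built from one white noise. Benassi, Cohen and Istas (1998) identified a $C^1$ function $\alpha$ from one path by localizing the generalized quadratic variations of Istas and Lang (1997). They were followed by Coeurjolly (2005), Bardet and Surgailis (2013), Lebovits and Podolskij (2017), and Shen and Hsing (2020), who obtained minimax rates for smooth $\alpha$. All these works need the condition

$$\alpha\ \text{ is Hölder continuous of some order larger than }\sup\alpha. \tag{C}$$

This excludes the simplest instances of the random exponents of Ayache and Taqqu (2005): a diffusion violates (C) as soon as it exceeds $1/2$. Without (C), the local Hölder exponent of $X$ is the minimum of $\alpha(t)$ and of the exponent of $\alpha$ (Herbin (2006), Ayache (2013), Balança (2015)), so an estimator of that exponent may miss $\alpha(t)$. Irregular multifractional functions have been estimated by changing the process, as in Ayache and Lévy Véhel (2004), Ayache and Bouly (2023) and Mies and Wilkens (2025). The last paper singles out (C) as the common limitation of the work on the classical process, and asks whether the difficulties with rough functions are intrinsic.

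We show that (C) is not needed for the usual rough models. Condition (C) says that on each interval $I$ the function $\alpha$ is within $O(|I|^\nu)$ of a constant, with $\nu>\sup\alpha$. We replace the constants by a space of bounded dimension. This space must approximate $\alpha$ and the functions derived from it by iterated quadratic covariation, which we assume to exist (Definition 1). Diffusions with smooth coefficients and smooth functions of fractional Brownian motions satisfy this for every $\nu<1$.

If moreover the volatility of $\alpha$ is nonzero on a dense set, one path determines $\alpha$ (Theorem 2). At nondegenerate times where $\alpha$ exceeds its Hölder index, a suitably tuned estimator converges at a polynomial rate (Theorem 1). Both statements hold on a single event of probability one, for all such $\alpha$ at once, so no independence is required. They allow the modulation of Benassi, Cohen and Istas (1998), and an unknown amplitude, additive noise or link of the same finite rank type.

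The idea is the following. When $\alpha$ is rough, the increments of $X$ are dominated by $\partial_hB(t,\alpha(t))$ times those of $\alpha$. Hence the volatility of $X$ is a second observable path, which involves $\partial_hB$. Its covariation with $X$ is a third one, which involves $\partial_h^2B$, and so on. Each new path brings a new fractional component of index $\alpha(t)$, while the contributions of $\alpha$ stay in a space of bounded dimension. With enough paths, some linear combinations cancel these contributions, and their generalized quadratic variations reveal $\alpha(t)$.

Several tools are borrowed. The field $\partial_hB$ is central in the regularity results of Ayache (2013) and Balança (2015). Pathwise covariations and first order expansions follow Föllmer (1981) and Gubinelli (2004). Our first two derived paths are the spot volatility and leverage estimators of high frequency statistics (Aït-Sahalia and Jacod (2014)), and the roughness of a latent volatility is estimated in Chong *et al.* (2024). The last step is a form of Prony's method. What appears to be new is the hierarchy of derived paths and the elimination of the rough function by a dimension count.

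We do not treat arbitrary Hölder functions. Our rate is very slow, and we do not claim that it is optimal. Section 2 describes the model, the examples and the local behaviour of the paths. Section 3 defines the estimator and proves the theorems and a sharpness result.

## 2 Rough multifractional functions and local scaling

Let $W$ be the Fourier transform of a real white noise: if $f\in L^2$ and $f(-\lambda)=\overline{f(\lambda)}$, then $\int f\,dW$ is real, centred and Gaussian with variance $\int|f|^2$. Fix $\theta\in\mathbb R$ and put

$$B(t,h)=\int_{\mathbb R}\frac{(e^{it\lambda}-1)\,a(t,\lambda)}{|\lambda|^{1/2+h}}\,e^{i\theta h\,\mathrm{sgn}\lambda}\,W(d\lambda),\qquad t\in[0,1],\ h\in(0,1).$$

**A 1** *Modulation.* The function $a$ is real, bounded, measurable, even in $\lambda$, and Lipschitz in $t$ uniformly in $\lambda$. There are $\eta>0$ and a nowhere vanishing $a_\infty$ such that $|a(t,\lambda)-a_\infty(t)|\le C|\lambda|^{-\eta}$.

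We write $B^\circ$ for the field with $a\equiv1$, and $B_k=\partial_h^kB$, $B_k^\circ=\partial_h^kB^\circ$. Each derivative multiplies the kernel by

$$L(\lambda)=-\log|\lambda|+i\theta\,\mathrm{sgn}\lambda .$$

The choice $\theta=0$ gives the harmonizable process. The choice $a\equiv 1$, $\theta=-\pi/2$ gives the moving average one, up to a smooth positive factor in $h$ (Stoev and Taqqu (2006)).

Throughout, $\delta$ and $\tau$ are negative integer powers of $2$, $\epsilon>0$ is arbitrarily small, and $C$ is a finite constant which may depend on the path. We write $\Delta_\delta f(s)=f(s+\delta)-f(s)$ and $\Delta^2_\delta=\Delta_\delta\Delta_\delta$. Given $\beta\in(0,1)$ and an interval $I$, let

$$[f,g]_\delta(I)=\delta^{1-2\beta}\sum_{s\in\delta\mathbb Z,\ [s,s+\delta]\subset I}\Delta_\delta f(s)\,\Delta_\delta g(s).$$

A continuous function $\Gamma(f,g)$ is the *bracket* of $f$ and $g$, at rate $\rho$ on the interval $J$, if

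$$\sup_{I\subset J}\Big|[f,g]_\delta(I)-\int_I\Gamma(f,g)\Big|=O(\delta^\rho).$$

Brackets are unique and bilinear, and $\Gamma(f,g)^2\le\Gamma(f,f)\Gamma(g,g)$. For $\beta=1/2$ they are densities of quadratic covariations.

**Definition 1** *Let $\beta,\rho,\nu\in(0,1)$ and let $D\ge0$ be an integer. Let $\mathcal A$ be a set of real functions on $[0,1]$ that contains $\phi(f_1,\dots,f_r)$ whenever $f_1,\dots,f_r\in\mathcal A$ and $\phi\in C^\infty(\mathbb R^r)$. We call $\mathcal A$ a rough algebra of type $(\beta,\rho,\nu,D)$ if:*

*(i) its elements are Hölder continuous of every order less than $\beta$;*

*(ii) any two elements have a bracket at rate $\rho$ on $[0,1]$, and this bracket belongs to $\mathcal A$;*

*(iii) for every interval $I\subset[0,1]$ there is a linear space $E_I$ of functions on $I$, with $\dim E_I\le D$, such that each $f\in\mathcal A$ is within $C_f|I|^\nu$, uniformly on $I$, of a constant plus an element of $E_I$.*

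We call $D$ the rank. It can always be increased. With $D=0$, property (iii) is a Hölder condition, which holds for all $\nu<\beta$.

**A 2** *The observed process.* We observe

$$X(t)=\Phi\big(u(t),B(t,\alpha(t))\big),\qquad t\in[0,1]. \tag{1}$$

Here $\alpha:[0,1]\to(0,1)$ and the coordinates of $u:[0,1]\to\mathbb R^q$ belong to a rough algebra $\mathcal A$ of type $(\beta,\rho,\nu,D)$. The function $\Phi(u,y)$ is $C^\infty$, and $\partial_y\Phi$ never vanishes.

The main case is $\Phi(u,y)=y$. The choice $\Phi=e^{u}y$ covers normalizing factors and rough amplitudes, and $\Phi=u+y$ covers additive noise. None of $a,\theta,\Phi,u,\beta$ has to be known. The algebra may be random and may depend on $W$ in any way.

Brackets are computed by the following chain rule.

**Lemma 1** *Let $0<\gamma<1$, and let $f_1,\dots,f_r$ have brackets at rate $\gamma$ on a compact interval $J$. Suppose that, uniformly on $J$,*

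$$\Delta_\delta G(s)=\sum_lG_l(s)\Delta_\delta f_l(s)+O(\delta^{\beta+\gamma}),$$

*where the $G_l$ are $\gamma$-Hölder, and that the same holds for $\tilde G$. Then $\Gamma(G,\tilde G)=\sum_{l,l'}G_l\tilde G_{l'}\Gamma(f_l,f_{l'})$ at rate $\gamma^2/2$ on $J$.*

*Proof of Lemma 1*

The quantities $[f_l,f_l]_\delta(J)$ are bounded. By Cauchy–Schwarz, the remainders therefore contribute $O(\delta^\gamma)$ to $[G,\tilde G]_\delta(I)$. Cut $I$ at the multiples of a dyadic $w\asymp\delta^{\gamma/2}$, and freeze $G_l\tilde G_{l'}$ on each piece. By Cauchy–Schwarz again, the total cost is $O(w^\gamma)$. Replacing $[f_l,f_{l'}]_\delta$ by the integral of $\Gamma(f_l,f_{l'})$ on each of the $O(1/w)$ pieces costs $O(\delta^\gamma/w)$. Unfreezing the weights in the integrals costs $O(w^\gamma)$. $\square$

**Proposition 1** *In the following cases $\mathcal A$ is almost surely a rough algebra of type $(\beta,\rho,\nu,D)$, for some $\rho>0$ and every $\nu<1$.*

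*(a) Let $Z$ be a vector of independent fractional Brownian motions of index $\beta\in(0,1)$, or the series*

$$Z(t)=\sum_{n\ge0}\ \sum_{0\le m<2^n}\pm\,2^{-n\beta}\Lambda(2^nt-m),\qquad\Lambda(x)=\max(0,\min(x,1-x)), \tag{2}$$

*with arbitrary signs. Let $\xi:[0,1]\to\mathbb R^d$ satisfy, for some smooth matrix function $\Sigma$ and some $\beta'>\beta$,*

$$\xi(t)-\xi(s)=\Sigma(\xi(s))\,(Z(t)-Z(s))+O(|t-s|^{\beta'}). \tag{3}$$

*Then $\mathcal A$ is the set of smooth functions of $\xi$, and $D=\binom{d+\lfloor1/\beta\rfloor}{d}$.*

*(b) Let $Z$ be a $d$-dimensional Brownian motion. Let $\mathcal F$ be a countable family of Itô processes, each of the form $df=f_0\,dt+\sum_{l=1}^df_l\,dZ_l$ with a locally bounded drift $f_0$ and with $f_1,\dots,f_d\in\mathcal F$. Then $\mathcal A$ is the set of smooth functions of finitely many elements of $\mathcal F$, $\beta=1/2$ and $D=d$.*

Case (a) includes $\xi=(t,Z(t),g(t))$ for any $g$ that is Hölder of an order larger than $\beta$. It includes fractional Ornstein–Uhlenbeck processes. For $\beta>1/4$ it includes solutions of differential equations driven by fractional Brownian motion whose coefficients are smooth and bounded with all their derivatives, since (3) is then the usual Euler estimate (Friz and Victoir (2010)). The series (2), studied by Mishura and Schied (2019), gives deterministic examples. Case (b) includes every non-exploding diffusion with smooth coefficients, and non-Markovian models as well.

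*Proof of Proposition 1*

We first show that the coordinates of $Z$, which satisfy (i), have constant brackets. For fractional Brownian motion, $[Z_l,Z_{l'}]_\delta(I)$ has mean $|I|\mathbf 1_{l=l'}+O(\delta)$. Its variance is at most

$$C\delta\sum_{|m|\le1/\delta}(1+|m|)^{4\beta-4}.$$

All moments are equivalent on the second Wiener chaos, and only $O(\delta^{-2})$ intervals have to be considered. The Borel–Cantelli lemma gives every rate less than $\min(1/2,2-2\beta)$.

For (2), the levels with $2^{-n}\le\delta$ vanish on $\delta\mathbb Z$, and level $n$ has slopes $\pm2^{n(1-\beta)}$. Let $I$ be a dyadic interval. The slopes of the levels with $2^{-n}>|I|$ are constant on $I$. Those of the other levels are orthogonal on $I$ to one another and to the constants. Hence

$$[Z,Z]_\delta(I)=|I|\Big((4^{1-\beta}-1)^{-1}+O\big((\delta/|I|)^{2-2\beta}\big)\Big).$$

Cutting a general interval into pieces of length $\asymp\delta^{1/2}$ gives the rate $\min(1/2,1-\beta)$.

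In case (a), property (i) follows from (3). For small $\gamma$, Taylor's formula gives

$$\Delta_\delta\phi(\xi)=\nabla\phi(\xi)\Sigma(\xi)\Delta_\delta Z+O(\delta^{\beta+\gamma}),$$

so (ii) follows from Lemma 1. For (iii), let $E_I$ consist of the polynomials in $\xi$ of degree at most $\lfloor1/\beta\rfloor$. The Taylor remainder is $O(|I|)$.

In case (b), after localization, the Burkholder–Davis–Gundy inequality bounds every $L^p$ norm of $\int_s^t(f_l(r)-f_l(s))\,dZ_l(r)$ by $C_p|t-s|$. Kolmogorov's criterion for iterated integrals (Friz and Hairer (2020), Theorem 3.1) turns this into an almost sure bound $O(|t-s|^\nu)$ for every $\nu<1$. Thus

$$f(t)-f(s)=\sum_{l=1}^df_l(s)(Z_l(t)-Z_l(s))+O(|t-s|^\nu)$$

for all $f\in\mathcal F$. By Taylor's formula, every $f\in\mathcal A$ has such an expansion, with coefficients in $\mathcal A$. This gives (i), gives (ii) by Lemma 1, and gives (iii) with $E_I$ spanned by $Z_1,\dots,Z_d$. $\square$

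The next lemma contains all that we need about the Gaussian field. Set

$$\sigma_{kl}(h,x)=\int_{\mathbb R}\frac{|e^{iv}-1|^4}{|v|^{1+2h}}\,(x+L(v))^k\,\overline{(x+L(v))^l}\,dv .$$

This is a real polynomial in $x$ of degree $k+l$.

**Lemma 2** *Assume A1. There is an event $\Omega_0$ of probability one, determined by $W$, $a$ and $\theta$, on which $B$ and $B^\circ$ are smooth in $h$, with jointly continuous derivatives, and the following holds. For all $k,l\ge0$, $\epsilon>0$ and compact intervals $H\subset(0,1)$, uniformly in $h\in H$ and $s,t\in[0,1]$,*

$$|B_k(s,h)-B_k(t,h)|+|B^\circ_k(s,h)-B^\circ_k(t,h)|\le C|s-t|^{h-\epsilon}, \tag{4}$$

$$B_k(s,h)-B_k(t,h)=a_\infty(t)\big(B^\circ_k(s,h)-B^\circ_k(t,h)\big)+O\big(|s-t|^{\min(h+\eta,1)-\epsilon}\big). \tag{5}$$

*Moreover, uniformly in $h\in H$, $\tau$, $s\in\tau\mathbb Z$ and $M\ge1$ with $[s,s+(M+1)\tau]\subset[0,1]$,*

$$\frac1M\sum_{m=0}^{M-1}\Delta^2_\tau B^\circ_k(s+m\tau,h)\,\Delta^2_\tau B^\circ_l(s+m\tau,h)=\tau^{2h}\sigma_{kl}(h,\log\tau)+O\big(\tau^{2h-\epsilon}M^{-1/2}\big). \tag{6}$$

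*Proof of Lemma 2*

Put $r=a-a_\infty$ and $R_k=B_k-a_\infty B_k^\circ$. The functions $a_\infty$ and $r$ are Lipschitz in $t$, uniformly in $\lambda$, and $|r|\le C\min(1,|\lambda|^{-\eta})$. The increment of $(e^{it\lambda}-1)r(t,\lambda)$ equals

$$(e^{is\lambda}-e^{it\lambda})\,r(s,\lambda)+(e^{it\lambda}-1)\big(r(s,\lambda)-r(t,\lambda)\big).$$

Splitting the integrals at $|\lambda|=1/|s-t|$, we get, uniformly on $H$,

$$\mathbb E\big(B^\circ_k(s,h)-B^\circ_k(t,h)\big)^2\le C|s-t|^{2h-\epsilon},\qquad \mathbb E\big(R_k(s,h)-R_k(t,h)\big)^2\le C|s-t|^{2\min(h+\eta,1)-\epsilon}.$$

The fields are also Lipschitz in $h$ in quadratic mean, so they have continuous versions. For these versions $B_k(t,h')-B_k(t,h)=\int_h^{h'}B_{k+1}(t,x)\,dx$ identically, and likewise for $B^\circ$.

We now use the inequality

$$\sup_H|g|\le C_H\int_H(|g|+|g'|). \tag{7}$$

Cover $H$ by finitely many intervals of length $\epsilon$. On each of them, (7) and the variance bounds control all moments of the supremum in $h$ of the increments of $B_k^\circ$ and $R_k$. Kolmogorov's criterion for Banach space valued processes then gives (4) and (5).

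The Gaussian sequence $m\mapsto\Delta^2_\tau B_k^\circ(s+m\tau,h)$ is stationary. The change of variable $v=\tau\lambda$ shows that the left side of (6) has mean $\tau^{2h}\sigma_{kl}(h,\log\tau)$. It also shows that the spectral density of the sequence is proportional to the $2\pi$-periodization of

$$\tau^{2h}\,|e^{iv}-1|^4\,|v|^{-1-2h}\,|\log\tau+L(v)|^{2k}.$$

Since $1<1+2h<4$, this density, and with it the operator norm of the covariance matrix, is at most $C\tau^{2h}(1+|\log\tau|)^{2k}$.

Let $T_{kl}(h)$ be the centred left side of (6), multiplied by $\tau^{-2h}M^{1/2}$. Wick's formula gives $\|T_{kl}(h)\|_2\le C(1+|\log\tau|)^{k+l}$. Also

$$T_{kl}'=T_{k+1,l}+T_{k,l+1}-2(\log\tau)T_{kl}.$$

By (7) and the equivalence of moments on the second chaos, $\|\sup_H|T_{kl}|\|_p\le C_p(1+|\log\tau|)^{k+l+1}$ for every $p$. There are at most $\tau^{-2}$ pairs $(s,M)$, so Markov's inequality with $p>3/\epsilon$ and the Borel–Cantelli lemma prove (6). Countably many choices of $k,l,\epsilon,H$ suffice. $\square$

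From now on we work on $\Omega_0$, and the arguments are deterministic. Put

$$b_k(s)=B_k(s,\alpha(s)).$$

We say that $G$ has *order $k$* at $t$ if $G=\phi(f,b_0,\dots,b_k)$ near $t$, with $f\in\mathcal A^r$ and $\phi$ smooth. By a cutoff, it is enough that $\phi$ be smooth near the value of its argument at $t$. The process $X$ has order $0$. The next proposition describes the local scaling when $\alpha(t)>\beta$.

**Proposition 2** *Assume A1 and A2, and let $0<\gamma<\min(\beta,\rho,\alpha(t)-\beta)$. Uniformly for $s$ near $t$,*

$$\Delta_\delta b_k(s)=b_{k+1}(s)\,\Delta_\delta\alpha(s)+O(\delta^{\beta+\gamma}). \tag{8}$$

*Near $t$, functions of finite order are Hölder of every order less than $\beta$, and they have brackets at rate $\gamma^2/2$. These brackets have finite order. They are given by the chain rule together with $\Gamma(b_k,\cdot)=b_{k+1}\Gamma(\alpha,\cdot)$.*

*Proof of Proposition 2*

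Near $t$ we have $\alpha>\beta+\gamma+\epsilon$. By (4), for any $s,s'$ near $t$,

$$B_k(s',\alpha(s'))-B_k(s,\alpha(s'))=O(|s'-s|^{\beta+\gamma}).$$

By Taylor's formula in $h$, and since $\gamma<\beta$,

$$B_k(s,\alpha(s'))-B_k(s,\alpha(s))=b_{k+1}(s)(\alpha(s')-\alpha(s))+O(|s'-s|^{\beta+\gamma}).$$

This proves (8) and the Hölder property. Taylor's formula then expands the increments of $\phi(f,b_0,\dots,b_k)$ in those of $f$ and $\alpha$, with coefficients of order $k+1$ and remainder $O(\delta^{\beta+\gamma})$. Lemma 1 concludes. $\square$

In particular, where $\alpha>\beta$, and with the derivatives of $\Phi$ taken at $(u,b_0)$,

$$\Gamma(\alpha,X)=\sum_l\partial_{u_l}\Phi\ \Gamma(\alpha,u_l)+\partial_y\Phi\ b_1\,\Gamma(\alpha,\alpha). \tag{9}$$

By (8), the leading term of the increments of $X$ scales with the index $\beta$. The index $\alpha(t)$ appears as an exponent only in the remainder.

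## 3 Identification result

The process is observed at the points $p/N$, $0\le p\le N$, with $N=2^n$. The estimator depends on an integer $D\ge0$ and on a margin $\gamma\in(0,1)$. Set

$$K=2D,\qquad\mu=\gamma^2/4,\qquad\ell_j=2^{-\lfloor n\mu^j\rfloor}\quad(0\le j\le2K).$$

Thus $\ell_0=1/N$ and $\ell_{j+1}\asymp\ell_j^{\,\mu}$.

We first build the derived paths. For $0\le k<K$ and $s\in\ell_{2k+1}\mathbb Z$, let

$$\langle f,g\rangle_k(s)=\sum_{r\in\ell_{2k}\mathbb Z\cap[s,\,s+\ell_{2k+1})}\Delta_{\ell_{2k}}f(r)\,\Delta_{\ell_{2k}}g(r).$$

Define

$$\hat F_0=X,\qquad\hat F_1=\log\langle X,X\rangle_0,\qquad\hat F_{k+1}=\frac{\langle\hat F_k,X\rangle_k}{\langle X,X\rangle_k}\quad(1\le k<K).$$

The vector $\hat F=(\hat F_0,\dots,\hat F_K)$ is available on the grid of mesh $\tau=\ell_{2K}$.

Next come the localized generalized quadratic variations. Let $M=\lceil\tau^{-\gamma/2}\rceil$ and $\tau_j=2^j\tau$. For a path $G$ in $\mathbb R^{K+1}$ and $c\in\mathbb R^{K+1}$, put

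$$V_j(G,c)=\frac1M\sum_s\big(\Delta^2_{\tau_j}(c\cdot G)(s)\big)^2,\qquad0\le j\le4K+1,$$

where $s$ runs over the first $M$ points of $\tau_j\mathbb Z\cap[t,1]$.

Finally, let $S$ be the shift $(SV)_j=V_{j+1}$, and set

$$Q(h,c)=\max_{0\le j\le2K}\Big|\big((S-4^h)^{2K+1}V(\hat F,c)\big)_j\Big|,\qquad Q(h)=\min_{\dim U=D+1}\ \max_{c\in U,\ |c|=1}Q(h,c).$$

The minimum is over linear subspaces $U$ of $\mathbb R^{K+1}$. The estimator $\hat\alpha_N^{D,\gamma}(t)$ is the smallest minimizer of the continuous function $Q$ on $[0,1]$. It is set to $0$ if one of the quantities above is undefined. For $D=0$ it is $\frac12\log_2(V_1/V_0)$ truncated to $[0,1]$, a ratio estimator of the kind introduced by Benassi, Cohen and Istas (1998).

**Theorem 1** *Assume A1. On $\Omega_0$ the following holds for every model satisfying A2 and every $t\in(0,1)$. Suppose that*

$$\beta<\alpha(t)<\nu,\qquad\Gamma(\alpha,X)(t)\ne0,\qquad0<\gamma<\min\big(\beta,\rho,\eta,\alpha(t)-\beta,\nu-\alpha(t)\big).$$

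*Then, as $N\to\infty$,*

$$\hat\alpha_N^{D,\gamma}(t)-\alpha(t)=O(N^{-\kappa}),\qquad\kappa=\frac{\gamma\,\mu^{4D}}{5(8D+1)}.$$

The constant depends on the path, the model and $t$. From the whole path, $\alpha$ is recovered everywhere with no tuning. Let $e(t)$ be the local Hölder exponent of $X$, that is, the supremum of the orders for which $X$ is Hölder on some neighbourhood of $t$.

**Theorem 2** *Assume A1 and A2, that $\alpha<\nu$ on $[0,1]$, and that $\Gamma(\alpha,\alpha)>0$ on a dense set. On $\Omega_0$ there is a dense open set of times $t$ at which*

$$\alpha(t)=\begin{cases}\displaystyle\lim_{k\to\infty}\lim_{N\to\infty}\hat\alpha_N^{k,1/k}(t)&\text{if $e$ is constant near $t$,}\\[2mm] e(t)&\text{otherwise,}\end{cases}$$

*the inner limit existing for large $k$. Consequently, two such models that produce the same path have the same multifractional function on $[0,1]$, even if their noises, modulations, links and algebras differ.*

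In the examples of Proposition 1, the condition $\alpha<\nu$ is automatic, since $\nu$ can be taken arbitrarily close to $1$.

**Remark 1** Suppose that $(\alpha,u)$ is deterministic or independent of $W$, that $\Phi$ is deterministic, and fix $t>0$. Given $(\alpha,u)$, the pair $(b_0(t),b_1(t))$ is a nondegenerate Gaussian vector, because its two kernels differ by the nonconstant factor $L$. By (9), the condition $\Gamma(\alpha,X)(t)\ne0$ then holds almost surely on $\{\alpha(t)>\beta,\ \Gamma(\alpha,\alpha)(t)>0\}$.

**Remark 2** The condition on $\Gamma(\alpha,\alpha)$ cannot be dropped, and roughness can even help. Add an independent Brownian motion to a fractional Brownian motion of constant index larger than $3/4$. The law of the sum is equivalent to Wiener measure (Cheridito (2001)), so the index cannot be identified. By Theorem 2 it can be identified as soon as it fluctuates as a nondegenerate diffusion with smooth coefficients, however small the fluctuations are.

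The proofs rest on two facts. Lemma 3 shows that the derived paths form a triangular system in $b_0,b_1,\dots$ Proposition 3 shows that the rough function can be eliminated from any such system.

**Lemma 3** *Under the assumptions of Theorem 1, the functions*

$$F_0=X,\qquad F_1=\log\Gamma(X,X),\qquad F_{k+1}=\frac{\Gamma(F_k,X)}{\Gamma(X,X)}\quad(k\ge1)$$

*are defined near $t$. They can be written $F_k=\phi_k(f,b_0,\dots,b_k)$ with $\partial\phi_k/\partial b_k\ne0$ at $t$. For $k\le K$ there are constants $C_{k,N}$ such that*

$$\hat F_k=F_k+C_{k,N}+O(\ell_{2k}^4), \tag{10}$$

*uniformly at the points of $\ell_{2k}\mathbb Z$ in a fixed neighbourhood of $t$.*

*Proof of Lemma 3*

Since $\Gamma(\alpha,X)(t)\neq0$, the Cauchy–Schwarz inequality gives $\Gamma(X,X)>0$ near $t$. By Proposition 2,

$$\Gamma(X,X)=\sum_{l,l'}\partial_{u_l}\Phi\,\partial_{u_{l'}}\Phi\,\Gamma(u_l,u_{l'})+2b_1\,\partial_y\Phi\sum_l\partial_{u_l}\Phi\,\Gamma(\alpha,u_l)+b_1^2(\partial_y\Phi)^2\Gamma(\alpha,\alpha).$$

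This has order $1$. By (9), its derivative with respect to $b_1$ is $2\,\partial_y\Phi\,\Gamma(\alpha,X)$.

If $F_k=\phi_k(f,b_0,\dots,b_k)$ with $k\ge1$, then

$$\Gamma(F_k,X)=\sum_l\frac{\partial\phi_k}{\partial f_l}\,\Gamma(f_l,X)+\sum_{l\le k}\frac{\partial\phi_k}{\partial b_l}\,b_{l+1}\,\Gamma(\alpha,X).$$

The brackets on the right have order $1$, so $b_{k+1}$ occurs only in the last term of the second sum. By induction, $F_k$ has order $k$, and

$$\frac{\partial\phi_0}{\partial b_0}=\partial_y\Phi,\qquad\frac{\partial\phi_k}{\partial b_k}=2\,\partial_y\Phi\left(\frac{\Gamma(\alpha,X)}{\Gamma(X,X)}\right)^k\quad(k\ge1).$$

These derivatives do not vanish at $t$.

Let $G$ have finite order. By Proposition 2, $\Gamma(G,X)$ is $\gamma$-Hölder and is attained at rate $\gamma^2/2=2\mu$. Since $\ell_{2k}^{2\mu}\asymp\ell_{2k+1}^2$, we get, uniformly for $s$ near $t$,

$$\langle G,X\rangle_k(s)=\ell_{2k}^{2\beta-1}\,\ell_{2k+1}\big(\Gamma(G,X)(s)+O(\ell_{2k+1}^\gamma)\big). \tag{11}$$

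Moreover $\ell_{2k+1}^\gamma\asymp\ell_{2k+2}^{4/\gamma}\le\ell_{2k+2}^4$.

Estimate (10) is trivial for $k=0$. For $k=1$ it follows from (11) with $G=X$. Suppose that it holds for some $1\le k<K$. Constants have no increments and $X$ is bounded, so

$$|\langle\hat F_k-F_k,X\rangle_k|\le C\,\ell_{2k}^4\,\ell_{2k+1}/\ell_{2k}.$$

By (11), dividing by $\langle X,X\rangle_k$ leaves $O(\ell_{2k}^{4-2\beta})$, which is $O(\ell_{2k+1}^\gamma)$. Also by (11),

$$\frac{\langle F_k,X\rangle_k}{\langle X,X\rangle_k}=F_{k+1}+O(\ell_{2k+1}^\gamma).$$

This proves (10) for $k+1$, on a slightly smaller neighbourhood. $\square$

In the next statement, $K\ge D$ is any integer, $\tau\to0$ is any dyadic mesh, and $M=\lceil\tau^{-\gamma/2}\rceil$. We do not assume that $\alpha(t)>\beta$.

**Proposition 3** *Assume A1 and A2. Let $t\in(0,1)$, $h=\alpha(t)<\nu$ and $0<\gamma<\min(\beta,\eta,h,\nu-h)$. For $0\le k\le K$, let $G_k=\phi_k(f,b_0,\dots,b_k)$ near $t$, with $\partial\phi_k/\partial b_k\ne0$ at $t$. For small $\tau$ there is a subspace $U_\tau\subset\mathbb R^{K+1}$ of dimension at least $K+1-D$ with the following property. For every $\epsilon>0$ and all small $\tau$, uniformly over unit vectors $c\in U_\tau$,*

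$$V_j(G,c)=4^{jh}P_{c,\tau}(j)+O\big(\tau^{2h+\gamma/4-\epsilon}\big)\qquad(0\le j\le4K+1), \tag{12}$$

$$V_0(G,c)\ge\tau^{2h+\epsilon}, \tag{13}$$

*where $P_{c,\tau}$ is a polynomial of degree at most $2K$. The same holds if each $G_k$ is changed on $\tau\mathbb Z$ by a constant and an error $O(\tau)$.*

*Proof of Proposition 3*

All the points used lie in $I=[t,t+w]$, where $w=2^{4K+1}(M+2)\tau\asymp\tau^{1-\gamma/2}$. For $s\in I$, put $\zeta_k(s)=B_k^\circ(s,h)-B^\circ_k(t,h)$, which is $O(w^{h-\epsilon})$ by (4). We have

$$b_k(s)-B_k(t,\alpha(s))=B_k(s,h)-B_k(t,h)+\int_h^{\alpha(s)}\big(B_{k+1}(s,x)-B_{k+1}(t,x)\big)\,dx .$$

By (4) and property (i), the integral is $O(w^{h+\beta-\epsilon})$. Since $h+\gamma<\min(h+\beta,h+\eta,1)$, estimate (5) gives

$$b_k(s)=B_k(t,\alpha(s))+a_\infty(t)\,\zeta_k(s)+O(w^{h+\gamma}). \tag{14}$$

Now freeze the time variable of the field, and define

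$$g_k(s)=\phi_k\big(f(s),B_0(t,\alpha(s)),\dots,B_k(t,\alpha(s))\big).$$

This is a smooth function of $f(s)$ and $\alpha(s)$. Hence $g_k\in\mathcal A$, and $g_k$ does not depend on $\tau$.

On $I$, the arguments of $\phi_k$ in $G_k$ and in $g_k$ stay within $O(w^{\min(\beta,h)-\epsilon})$ of their common value at $t$. Since $\gamma<\min(\beta,h)$, the mean value theorem and (14) give

$$G_k(s)=g_k(s)+\sum_{l\le k}A_{kl}\,\zeta_l(s)+O(w^{h+\gamma}),\qquad A_{kl}=a_\infty(t)\,\frac{\partial\phi_k}{\partial b_l}\Big|_{s=t}. \tag{15}$$

The matrix $A$ is triangular, invertible and independent of $\tau$.

By property (iii), $g_k$ is within $O(w^\nu)$ on $I$ of a constant plus some $e_k\in E_I$. Let

$$U_\tau=\Big\{c\in\mathbb R^{K+1}:\ \sum_kc_ke_k=0\Big\}.$$

This space has codimension at most $D$. We have $\nu>h+\gamma$, and $(1-\gamma/2)(h+\gamma)\ge h+\gamma/2$ because $h+\gamma<1$. So for a unit vector $c\in U_\tau$ and $\tilde c=A^{\mathsf T}c$, formula (15) gives

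$$\Delta^2_{\tau_j}(c\cdot G)(s)=\sum_k\tilde c_k\,\Delta^2_{\tau_j}B_k^\circ(s,h)+O(\tau^{h+\gamma/2}).$$

The changes of $G$ allowed in the statement do not affect this formula. The main term is $O(\tau^{h-\epsilon})$ by (4). Squaring, averaging and using (6) with $M^{-1/2}\le\tau^{\gamma/4}$, we obtain

$$V_j(G,c)=4^{jh}\tau^{2h}\sum_{k,l}\tilde c_k\tilde c_l\,\sigma_{kl}(h,\log\tau+j\log2)+O\big(\tau^{2h+\gamma/4-\epsilon}\big).$$

This is (12).

For (13), let $p(z)=\sum_k\tilde c_kz^k$. Then

$$\sum_{k,l}\tilde c_k\tilde c_l\,\sigma_{kl}(h,x)=\int_{\mathbb R}\frac{|e^{iv}-1|^4}{|v|^{1+2h}}\,|p(x+L(v))|^2\,dv .$$

The right side is a positive definite quadratic form, independent of $x$, in the coefficients of $p(x+\cdot)$. Translating back by $x$ multiplies the norm of the coefficients by at most $C(1+|x|)^K$, and $|\tilde c|$ is bounded below. Hence the form is at least $C^{-1}(1+|x|)^{-2K}$. With $x=\log\tau$, this proves (13). $\square$

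*Proof of Theorem 1*

Write $h=\alpha(t)$ and $\hat\alpha=\hat\alpha_N^{D,\gamma}(t)$. By Lemma 3, Proposition 3 applies to $\hat F$ with $K=2D$. In particular $\dim U_\tau\ge D+1$.

The operator $(S-4^h)^{2K+1}$ annihilates $4^{jh}P(j)$ for every polynomial $P$ of degree at most $2K$. By (12),

$$Q(h,c)\le r:=C\tau^{2h+\gamma/4-\epsilon}$$

for all unit vectors $c\in U_\tau$. Hence $Q(\hat\alpha)\le Q(h)\le r$. So there is a subspace $\hat U$ of dimension $D+1$ on whose unit sphere $Q(\hat\alpha,\cdot)\le r$. Since $2(D+1)>K+1$, we can choose a unit vector $c\in\hat U\cap U_\tau$. For this vector both $Q(h,c)$ and $Q(\hat\alpha,c)$ are at most $r$.

Put $x=4^h$ and $y=4^{\hat\alpha}$. In the binomial expansion of $\big((S-y)-(S-x)\big)^{4K+1}$, each term contains one of the two factors to a power at least $2K+1$. Therefore

$$(x-y)^{4K+1}=\Pi_1(S)(S-x)^{2K+1}+\Pi_2(S)(S-y)^{2K+1},$$

where $\Pi_1$ and $\Pi_2$ have degree at most $2K$ and bounded coefficients. Apply this identity to the sequence $V(\hat F,c)$ and evaluate at $j=0$. We get

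$$|x-y|^{4K+1}\,V_0(\hat F,c)\le Cr .$$

By (13), $|\hat\alpha-h|^{4K+1}\le C\tau^{\gamma/4-2\epsilon}\le C\tau^{\gamma/5}$. Since $K=2D$ and $\tau\asymp N^{-\mu^{4D}}$, the theorem follows. $\square$

*Proof of Theorem 2*

The function $\alpha$ is constant on no interval, since $\Gamma(\alpha,\alpha)$ would vanish there. Hence

$$O=\{t\in(0,1):\ \Gamma(\alpha,\alpha)(t)>0,\ \alpha(t)\ne\beta\}$$

is open and dense.

Let $t\in O$ with $\alpha(t)<\beta$. By (4) and property (i), $e(t)\ge\alpha(t)$. The algebra is also of type $(\beta,\rho,\nu',0)$ for $\alpha(t)<\nu'<\beta$. Proposition 3, with $K=0$ and $G_0=X$, gives $V_0\ge\tau^{2\alpha(t)+\epsilon}$, so $e(t)\le\alpha(t)$. Thus $e=\alpha$ on the open set $O\cap\{\alpha<\beta\}$, and $e$ is constant near none of its points.

Let now $t\in O$ with $\alpha(t)>\beta$. We claim that $\Gamma(\alpha,X)$ does not vanish identically near $t$. Suppose that it does. By (9), $b_1$ then has order $0$ at $t$. If $b_k=\chi_k(f,b_0)$ near $t$, taking brackets with $\alpha$ gives

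$$b_{k+1}\,\Gamma(\alpha,\alpha)=\sum_l\frac{\partial\chi_k}{\partial f_l}\,\Gamma(f_l,\alpha)+\frac{\partial\chi_k}{\partial b_0}\,b_1\,\Gamma(\alpha,\alpha).$$

So $b_{k+1}$ has order $0$ too, and by induction every $b_k$ has the form $\chi_k(f,b_0)$ near $t$.

Apply Proposition 3 with $K=D+1$, $G_0=b_0$ and $G_k=b_k-\chi_k(f,b_0)$ for $k\ge1$. The space $U_\tau$ has dimension at least $2$, so it contains a unit vector $c$ with $c_0=0$. Then $c\cdot G$ vanishes near $t$, which contradicts (13). The claim is proved.

It follows that $\Gamma(\alpha,X)\ne0$ on a dense open subset of $O\cap\{\alpha>\beta\}$. On this subset $\Gamma(X,X)>0$, which forces $e\le\beta$, while Proposition 2 gives $e\ge\beta$. So $e$ is locally constant there. At each point of the subset, Theorem 1 applies with the parameters $(k,1/k)$ for all large $k$, and it gives the first formula.

Finally, the two formulas involve only the path. Two models with the same path therefore have multifractional functions that agree on the intersection of two dense open sets. By continuity they agree on $[0,1]$. $\square$

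We close by showing that $\alpha<\nu$ cannot be weakened to $\alpha<\nu+\epsilon$ in Theorem 2, for any $\epsilon>0$, even under independence.

**Proposition 4** *Let $0<\beta<h_1<h_2<1$. There is a process that almost surely has two representations (1), with $a\equiv1$ and $\Phi(u,y)=u+y$, whose multifractional functions differ at every time. In each representation $h_1<\alpha<h_2$ and $\Gamma(\alpha,\alpha)>0$. In each, the algebra has type $(\beta,\rho,h_1,\lfloor1/\beta\rfloor)$ for some $\rho>0$ and is generated by processes independent of the noise.*

*Proof of Proposition 4*

Let $B$ and $\tilde B$ be two copies of the field with $a\equiv1$, and let $Z$ be a fractional Brownian motion of index $\beta$, all three independent. Take smooth functions $\psi,\tilde\psi$ with positive derivatives and disjoint ranges in $(h_1,h_2)$. Set $\alpha=\psi(Z)$, $\tilde\alpha=\tilde\psi(Z)$ and

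$$X(t)=B(t,\alpha(t))+\tilde B(t,\tilde\alpha(t)).$$

Either term can serve as $u$. By symmetry it suffices to treat the case where $u$ is the second one.

Let $\mathcal A$ consist of the smooth functions of $Z$ and of finitely many $\tilde b_k(s)=\tilde B_k(s,\tilde\alpha(s))$. These processes are independent of the noise of $B$. Since $\tilde\alpha>h_1>\beta$, the proof of Proposition 2 applies on the whole of $[0,1]$. It gives (i) and (ii), and $\Gamma(\alpha,\alpha)=\psi'(Z)^2>0$.

On $I=[t,t+w]$, replacing $\tilde b_k(s)$ by $\tilde B_k(t,\tilde\psi(Z(s)))$ costs $O(w^{h_1})$, by (4). What remains is a smooth function of $Z(s)$, with derivatives bounded uniformly in $t$. Taylor's formula gives (iii), with $E_I$ spanned by $Z,\dots,Z^{\lfloor1/\beta\rfloor}$. $\square$

This example uses the additive term in (1). We make no sharpness claim for the narrower model $X(t)=B(t,\alpha(t))$.

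## References

- AÏT-SAHALIA, Y. and JACOD, J. (2014). *High-Frequency Financial Econometrics*. Princeton University Press.
- AYACHE, A. (2013). Continuous Gaussian multifractional processes with random pointwise Hölder regularity. *J. Theoret. Probab.* **26** 72–93.
- AYACHE, A. and BOULY, F. (2023). Uniformly and strongly consistent estimation for the random Hurst function of a multifractional process. *ALEA* **20**.
- AYACHE, A. and LÉVY VÉHEL, J. (2004). On the identification of the pointwise Hölder exponent of the generalized multifractional Brownian motion. *Stoch. Proc. Appl.* **111** 119–156.
- AYACHE, A. and TAQQU, M. S. (2005). Multifractional processes with random exponent. *Publ. Mat.* **49** 459–486.
- BALANÇA, P. (2015). Some sample path properties of multifractional Brownian motion. *Stoch. Proc. Appl.* **125** 3823–3850.
- BARDET, J.-M. and SURGAILIS, D. (2013). Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stoch. Proc. Appl.* **123** 1004–1045.
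- BENASSI, A., COHEN, S. and ISTAS, J. (1998). Identifying the multifractional function of a Gaussian process. *Statist. Probab. Lett.* **39** 337–345.
- BENASSI, A., JAFFARD, S. and ROUX, D. (1997). Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana* **13** 19–90.
- CHERIDITO, P. (2001). Mixed fractional Brownian motion. *Bernoulli* **7** 913–934.
- CHONG, C., HOFFMANN, M., LIU, Y., ROSENBAUM, M. and SZYMANSKI, G. (2024). Statistical inference for rough volatility: minimax theory. *Ann. Statist.* **52**. arXiv:2210.01214.
- COEURJOLLY, J.-F. (2005). Identification of multifractional Brownian motion. *Bernoulli* **11** 987–1008.
- FÖLLMER, H. (1981). Calcul d'Itô sans probabilités. *Séminaire de Probabilités XV*, 143–150. Springer.
- FRIZ, P. and HAIRER, M. (2020). *A Course on Rough Paths*, 2nd ed. Springer.
- FRIZ, P. and VICTOIR, N. (2010). *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press.
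- GUBINELLI, M. (2004). Controlling rough paths. *J. Funct. Anal.* **216** 86–140.
- HERBIN, E. (2006). From $N$ parameter fractional Brownian motions to $N$ parameter multifractional Brownian motions. *Rocky Mountain J. Math.* **36** 1249–1284.
- ISTAS, J. and LANG, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* **33** 407–436.
- LEBOVITS, J. and PODOLSKIJ, M. (2017). Estimation of the global regularity of a multifractional Brownian motion. *Electron. J. Stat.* **11** 78–98.
- MIES, F. and WILKENS, B. (2025). Rough Hurst function estimation. arXiv:2511.10103.
- MISHURA, Y. and SCHIED, A. (2019). On (signed) Takagi–Landsberg functions: $p$th variation, maximum, and modulus of continuity. *J. Math. Anal. Appl.* **473** 258–272.
- PELTIER, R. and LÉVY VÉHEL, J. (1995). Multifractional Brownian motion: definition and preliminary results. INRIA Research Report 2645.
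- SHEN, J. and HSING, T. (2020). Hurst function estimation. *Ann. Statist.* **48** 838–862.
- STOEV, S. and TAQQU, M. S. (2006). How rich is the class of multifractional Brownian motions? *Stoch. Proc. Appl.* **116** 200–221.
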